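\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\BR}{\mathbb{R}}
\newcommand{\BP}{\mathbb{P}}
\newcommand{\BE}{\mathbb{E}}
\newcommand{\CG}{\mathcal{G}}
\newcommand{\CH}{\mathcal{H}}
\newcommand{\CE}{\mathcal{E}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator*{\argmin}{argmin}

\title{Total variation clustering with nearest neighbour weights:\\
a sharp sample size threshold for high-dimensional spheres}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Xu, Xia and Ji proved that total variation clustering with Gaussian weights recovers the stochastic ball model at every sample size, once the centres are at least $4$ apart. Their theorem uses all pairs of points, while their implementation keeps only the five nearest neighbours of each point. We determine how far the guarantee extends to this sparse model when each of a fixed number of clusters consists of $N$ uniform points on a unit sphere in $\BR^n$, and $n,N\to\infty$. For each fixed number $s\ge3$ of neighbours there is an explicit threshold $\beta_s$. With probability tending to one, suitable parameters give exact clustering if $\limsup N^{1/n}<\beta_s$, and no parameters do if $\liminf N^{1/n}>\beta_s$. For five neighbours, $\beta_5=2.079\ldots$. With one or two neighbours, the failure probability stays bounded away from zero. These results follow from a sharp connectivity threshold, proved here, for the $s$-nearest neighbour graph on a high-dimensional sphere.
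\end{abstract}

\section{Introduction}

A clustering method receives the rows $A_1,\dots,A_m$ of a matrix $A\in\BR^{m\times n}$ and divides them into groups of nearby points. Convex clustering \cite{hocking,lindsten} assigns a representative $X_i$ to each row and penalizes the differences $X_i-X_j$. Rows with equal representatives form a group. The choice of penalized pairs governs both the cost of the method and the partitions that it can return.

\subsection{Weighted TV clustering on all pairs}

Xu, Xia and Ji \cite{xxj} studied the weighted total variation (TV) model
\begin{equation}\label{eq:full}
\min_X\ \|A-X\|_F^2+c\sum_{i<j}e^{-r\|A_i-A_j\|_2^2}\|X_i-X_j\|_1 .
\end{equation}
They showed that some $c,r>0$ recover the clusters whenever all distances between clusters exceed all diameters and the cluster means differ in every coordinate. This removed the dependence on cluster sizes from the earlier condition of Zhu et al.\ \cite{zhu}. For rotation-invariant samples from unit balls, they deduced exact clustering when the centres are at least $4$ apart, with no restriction on the sample size \cite[Section 2.2]{xxj}.

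\subsection{Nearest neighbour weights}

The penalty in \eqref{eq:full} has $\binom m2$ terms. Let $\CG_s(A)$ be the graph that joins $i$ and $j$ when at least one of $A_i,A_j$ is among the $s$ nearest neighbours of the other. The implementation in \cite[Section 2.4]{xxj} takes $s=5$ and computes
\begin{equation}\label{eq:model}
\widehat X=\argmin_X\ \|A-X\|_F^2+c\sum_{\{i,j\}\in\CG_s(A)}e^{-r\|A_i-A_j\|_2^2}\|X_i-X_j\|_1 .
\end{equation}
This penalty has at most $sm$ terms. The same truncation is recommended by Chi and Lange \cite{chi}.

The proofs in \cite{xxj} do not cover \eqref{eq:model}. Neither does the recovery theorem of Sun, Toh and Yuan \cite{sun}, which needs a positive weight on every pair within a cluster. Dunlap and Mourrat \cite{dunlap} prove consistency for weights truncated by distance. Rosen and Xu \cite{rosen} bound the estimation error on a general graph that is assumed to be connected, and they point out the lack of rigorous support for the nearest neighbour rule.

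\subsection{Motivations and contributions}

We ask how far the stochastic ball guarantee of \cite{xxj} can be strengthened from \eqref{eq:full} to \eqref{eq:model}. We answer this for the uniform distribution on the unit sphere, with $s$ fixed and with the dimension $n$ and cluster size $N$ tending to infinity.

The first result is a lower bound. For $s\ge3$, once $N$ grows at an exponential rate above an explicit $\beta_s$, the model returns exponentially many clusters with high probability. This holds for all $c$ and $r$, however far apart the centres are. The second result shows that the bound is sharp: at every smaller rate, including subexponential growth, exact clustering holds with high probability for all large $c$. Thus five neighbours suffice up to $(2.079\ldots)^{n+o(n)}$ points per cluster and no further.

The obstruction is a group of $s+1$ points that are each other's nearest neighbours. Most of the work lies in proving that no other obstruction, of any size, appears at a smaller exponential rate.

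\subsection{Notations and definitions}

The number $k$ of clusters and the number $s$ of neighbours are fixed. All limits are taken along a sequence on which $n\to\infty$ and $N\to\infty$. \emph{With high probability} means with probability tending to one. We write $\sigma$ for the uniform probability measure on $S^{n-1}$. There is an \emph{arc} $i\to j$ when point $j$ is among the $s$ nearest neighbours of point $i$. Ties have probability zero and are ignored.

Define $t=t(n,N)\in(0,1)$ by
\[
(1-t^2)^{n/2}=1/N .
\]
To first order, $t$ is the inner product between a point and its nearest neighbour in a uniform sample of size $N$. For $0<w<1$, put
\begin{equation}\label{eq:psi}
\delta_s(w)=(1-w)^s(1+sw),\qquad
\psi_s(w)=s+1-\frac{\log\delta_s(w)}{\log(1-w^2)} .
\end{equation}
The decreasing function $\delta_s(w)$ is the Gram determinant of $s+1$ unit vectors whose inner products all equal $w$. The function $\psi_s$ extends continuously to $[0,1]$, with $\psi_s(0)=-(s+1)(s-2)/2$ and $\psi_s(1)=1$.

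On $(0,1)$, $\psi_s$ has the sign of $h(w)=\log\delta_s(w)-(s+1)\log(1-w^2)$. We have $h(0)=0$ and
\[
h'(w)=\frac{(s+1)\,w\,(sw-s+2)}{(1+sw)(1-w^2)} .
\]
For $s\ge3$, therefore, $\psi_s$ has a unique zero $t_s$, which lies in $(1-2/s,1)$. It is negative before $t_s$ and positive after it.

\begin{definition}[critical rate]
For $s\ge3$, let $\beta_s=(1-t_s^2)^{-1/2}$. Here $t_s$ is the unique root in $(0,1)$ of
\begin{equation}\label{eq:root}
1+sw=(1-w)(1+w)^{s+1}.
\end{equation}
\end{definition}

Note that $N^{1/n}<\beta_s$ if and only if $t<t_s$.

\section{Main results}

\begin{definition}[spherical clusters]\label{def:data}
Let $\mu_1,\dots,\mu_k\in\BR^n$ satisfy $\|\mu_a-\mu_b\|_2\ge4$ for $a\ne b$. The matrix $A$ has $m=kN$ independent rows, of which $N$ are uniform on $\mu_a+S^{n-1}$ for each $a$. As in \cite{xxj}, $\widehat X$ has the \emph{exact clustering property} if two of its rows are equal precisely when the corresponding rows of $A$ come from the same sphere.
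\end{definition}

\subsection{Clustering data drawn from spheres}

\begin{theorem}[lower bound]\label{thm:lower}
Let $A$ be as in Definition~\ref{def:data}.
\begin{enumerate}
\item[(a)] Suppose that $s\ge3$ and $\liminf N^{1/n}>\beta_s$, so that $\liminf\psi_s(t)>0$. With high probability, for all $c>0$ and $r\ge0$ simultaneously, the minimizer of \eqref{eq:model} has at least $N^{\psi_s(t)-o(1)}$ distinct rows. In particular, it never has the exact clustering property.
\item[(b)] Suppose that $s\in\{1,2\}$. Whatever the relative growth of $n$ and $N$, the probability that no $c,r$ give exact clustering stays bounded away from zero.
\end{enumerate}
\end{theorem}

\begin{theorem}[exact clustering below the bound]\label{thm:upper}
Let $A$ be as in Definition~\ref{def:data}. Suppose that $s\ge3$ and $\limsup N^{1/n}<\beta_s$. For some $\gamma>0$, with probability $1-O(N^{-\gamma})$, the minimizer of \eqref{eq:model} has the exact clustering property for all $r\ge0$ and $c\ge4Ne^{4r}$.
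\end{theorem}

\begin{remark}[other rotation-invariant distributions]\label{rem:law}
Theorem~\ref{thm:upper} cannot hold for every distribution allowed in \cite{xxj}. Suppose that $\liminf N^{1/n}>2/\sqrt3$, a number smaller than every $\beta_s$. Then $\liminf t>1/2$, so we can fix $0<\rho<1/3$ with $1-\rho>\limsup\sqrt{2-2t}$. Put half of the mass on the unit sphere and half on the concentric sphere of radius $\rho$.

By Lemma~\ref{lem:cap} and Chernoff's bound, with high probability every outer point has $s$ outer points within distance $\sqrt{2-2t}+o(1)$. The inner points are within $2\rho$ of each other, and the layers are $1-\rho$ apart. No edge joins the layers, so exact clustering fails for every fixed $s$, by the proof of Lemma~\ref{lem:reduce} below.
\end{remark}

\subsection{Connectivity of the nearest neighbour graph}

Both theorems come from the following statement about a single cluster.

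\begin{theorem}[connectivity threshold]\label{thm:graph}
Let $\CG$ be the $s$-nearest neighbour graph of $N$ independent uniform points on $S^{n-1}$, where $s$ is fixed and $n,N\to\infty$.
\begin{enumerate}
\item[(a)] If $s\ge3$ and $\liminf N^{1/n}>\beta_s$, then with high probability $\CG$ has at least $N^{\psi_s(t)-o(1)}$ components with exactly $s+1$ vertices.
\item[(b)] If $s\in\{1,2\}$, then $\liminf\BP(\CG\text{ is disconnected})>0$.
\item[(c)] If $s\ge3$ and $\limsup N^{1/n}<\beta_s$, then $\BP(\CG\text{ is disconnected})=O(N^{-\gamma})$ for some $\gamma>0$.
\end{enumerate}
\end{theorem}

The proof is in the appendices. The next lemma transfers the result to the convex model.

\begin{lemma}\label{lem:reduce}
Let $A$ be as in Definition~\ref{def:data}, with $N>s$. Almost surely, no edge of $\CG_s(A)$ joins different clusters, and the following hold.
\begin{enumerate}
\item[(i)] For all $c,r$, the number of distinct rows of $\widehat X$ is at least the number of components of $\CG_s(A)$.
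\item[(ii)] If $c\ge4Ne^{4r}$, then $\widehat X_i$ is the mean of the rows of $A$ in the component of $i$.
\end{enumerate}
\end{lemma}

\begin{proof}
Distances within a cluster are almost surely less than $2$, and distances between clusters are at least $2$. This gives the first assertion.

Translating all rows of $X$ in one component leaves the penalty unchanged. Hence $\widehat X$ and $A$ have the same mean on every component. The entries of the first column of $A$ are independent and have continuous laws, so they are almost surely linearly independent over $\mathbb Q$. The same is then true of their means over the components. These means lie in the rational span of the entries in the first column of $\widehat X$. Comparing dimensions proves (i).

Let $\bar X$ be the matrix of component means. Choose one vertex in each component, and let $\pi(i)$ be the one chosen for $i$. Write $V(X)=\sum_{\{i,j\}\in\CG_s(A)}\|X_i-X_j\|_1$. Since $\|A_i-\bar X_i\|_\infty\le2$ and components have at most $N$ vertices,
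\[
\ip{A-\bar X}{X-\bar X}=\sum_i\ip{A_i-\bar X_i}{X_i-X_{\pi(i)}}\le2NV(X).
\]
Every edge has weight at least $e^{-4r}$. The objective at $X$ therefore exceeds that at $\bar X$ by at least $\|X-\bar X\|_F^2+(ce^{-4r}-4N)V(X)$. This proves (ii).
\end{proof}

\begin{proof}[Proof of Theorems~\ref{thm:lower} and \ref{thm:upper}]
The graph $\CG_s(A)$ is a disjoint union of $k$ independent graphs distributed as $\CG$. Theorem~\ref{thm:lower} follows from Theorem~\ref{thm:graph}(a,b) and Lemma~\ref{lem:reduce}(i). The cluster means lie in disjoint balls, so Theorem~\ref{thm:upper} follows from Theorem~\ref{thm:graph}(c) and Lemma~\ref{lem:reduce}(ii).
\end{proof}

The proof of (i) uses neither the values of the weights nor the $\ell_1$ norm. Theorem~\ref{thm:lower} thus holds for every norm and all nonnegative weights on $\CG_s(A)$, even if they are chosen after seeing the data.

\subsection{Connections to other related works}

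For $N$ random points in a square, connectivity needs $s$ of order $\log N$ \cite{xue,bbsw1}. A critical constant exists \cite{bbsw2}, and the bounds of \cite{bbsw1,walters} place it between $0.3043$ and $0.4125$. Isolated groups of about $s+1$ points give the lower bounds in those papers, and we use the same obstruction.

When distances are replaced by independent edge lengths, Cooper and Frieze \cite{cooper} showed that three neighbours give connectivity with high probability and that two do not. Theorem~\ref{thm:graph} locates, for each fixed $s\ge3$, the sample size at which the sphere stops behaving like their model. H\"aggstr\"om and Meester \cite{haggstrom} showed that two neighbours give an infinite component for a Poisson process in high dimension, which does not exclude finite components. Hu \cite{hu} treats connectivity of the fixed-radius graph on the sphere uniformly in the dimension, and merges large components with a reserve of independent points. New points never delete edges in that model, whereas they do in $\CG$.

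Csikv\'ari and Szegedy \cite{csikvari} relate subgraph probabilities on high-dimensional spheres to Gram determinants. Their Theorem 1.7 says that, among regular graphs of a given degree, the clique has the largest determinant per vertex. Nearest neighbour graphs are regular only in their out-degrees. Lemma~\ref{lem:det} gives a version for that setting, at the price of passing to a subset. Our treatment of large components, which compares a local modification with a count of pivotal points, is in the spirit of the uniqueness arguments of \cite{akn,burton}.

\subsection{Numerical values and the choice of $s$}

Solving \eqref{eq:root} gives the following rounded values.
\[
\begin{array}{c|ccccc}
s&3&4&5&6&10\\ \hline
t_s&0.521&0.761&0.877&0.935&0.994\\
\beta_s&1.17&1.54&2.08&2.82&9.54
\end{array}
\]
Since $t_s>1-2/s$, equation \eqref{eq:root} gives $1-t_s=O(s2^{-s})$. Substituting this back yields $\beta_s\sim2^{s/2}/\sqrt{s+1}$ as $s\to\infty$.

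If $N^{1/n}\to\beta<\infty$ and $\beta$ is none of the $\beta_s$, then the least number of neighbours that permits exact clustering with high probability is $\min\{s\ge3:\beta_s>\beta\}$. These are asymptotic statements, and they do not locate the transition in a given small dimension.

\section{Conclusion}

For uniform spherical clusters in high dimension, the guarantee of \cite{xxj} extends to a penalty with only $3m$ terms at every subexponential cluster size tending to infinity. Its independence of the sample size does not extend to any fixed number of neighbours: for $s\ge3$, the limit is $\beta_s^{\,n+o(n)}$ points per cluster. We have not determined the behaviour when $N^{1/n}\to\beta_s$, or the threshold for the uniform distribution on the solid ball.

\appendix

\section{Estimates on the sphere}

From now on, $x_1,\dots,x_N$ are independent with law $\sigma$. The inner product of two such points has density $a_n(1-w^2)^{(n-3)/2}$, where $a_n\asymp\sqrt n$. Let $F(w)=F_n(w)$ be the probability that it is at least $w$. This is also the measure of a cap $\{y:\ip xy\ge w\}$ of \emph{level} $w$.

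\begin{lemma}[caps]\label{lem:cap}
On $[0,1)$, the ratio $F(w)/(1-w^2)^{(n-1)/2}$ is nonincreasing. It lies between $(C(nw^2+2))^{-1/2}$ and $1/2$, where $C$ is absolute. If $F(w)=N^{-1+o(1)}$, then
\begin{equation}\label{eq:level}
\begin{gathered}
nw^2=O(\log N),\qquad (1-w^2)^{n/2}=N^{-1+o(1)},\qquad w-t\to0,\\
\delta_s(w)^{n/2}=N^{-(s+1)+\psi_s(t)+o(1)}.
\end{gathered}
\end{equation}
\end{lemma}

\begin{proof}
A change of variables shows that the ratio equals
\[
a_n\int_0^1\frac{\xi^{n-2}\,d\xi}{\sqrt{1-(1-w^2)\xi^2}} .
\]
This decreases in $w$ and is $1/2$ at $w=0$. For $\xi\ge1-1/n$ the denominator is at most $\sqrt{w^2+2/n}$, which gives the lower bound.

The two bounds give, in turn, the first two assertions of \eqref{eq:level}. Thus $1-w^2=(1-t^2)^{1+o(1)}$, which gives the third. The last follows from \eqref{eq:psi} and the uniform continuity of $\psi_s$.
\end{proof}

Set
\[
R=\log^2N,\qquad p=R/N,\qquad F(u)=p .
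\]
Let $\CH$ be the graph that joins distinct $i,j$ when $\ip{x_i}{x_j}\ge u$. Let $\CE$ be the event that all its degrees lie in $[R/2,2R]$. Chernoff's bound gives $\BP(\CE^c)=N^{-\omega(1)}$. On $\CE$ we have $\CG\subset\CH$ for large $N$.

\begin{lemma}[small determinants]\label{lem:gram}
Let $M$ be the Gram matrix of a fixed number $v$ of independent uniform points. For any bounded sequence $a>0$,
\[
\BP\big(\det M\le(1-u^2)^a\big)\le N^{-a+o(1)}.
\]
\end{lemma}

\begin{proof}
By Gram--Schmidt, $\det M$ is a product of independent variables $B_j$ with laws $\mathrm{Beta}(\frac{n-j}2,\frac j2)$, for $1\le j<v$. For fixed $\zeta\in(0,1)$,
\[
\BE B_j^{-(1-\zeta)n/2}
=\frac{\Gamma(\frac{\zeta n-j}2)\,\Gamma(\frac n2)}{\Gamma(\frac{\zeta n}2)\,\Gamma(\frac{n-j}2)}\longrightarrow\zeta^{-j/2}.
\]
By Markov's inequality and \eqref{eq:level}, the probability is at most $N^{-(1-\zeta)a+o(1)}$. Now let $\zeta\to0$.
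\end{proof}

\section{Proof of Theorem~\ref{thm:graph}(a,b)}

The proof has three steps: we count tight sets, show that a fixed proportion of them are isolated, and bound the variance.

Define $\tau$ by $F(\tau)=1/N$. A set of $s+1$ points is \emph{tight} if all its inner products are at least $\tau$. Let $\lambda$ be the expected number of tight sets, and let $Y$ be the number of tight sets that are components of $\CG$.

\begin{lemma}\label{lem:count}
We have $\lambda\ge N^{\psi_s(t)-o(1)}$. If $s\le2$, then also $\liminf\lambda>0$.
\end{lemma}

\begin{proof}
Let $P_{s,n}(w)$ be the probability that independent uniform points $z_0,\dots,z_s\in S^{n-1}$ have all inner products at least $w>0$. Write $z_i=\xi_iz_0+\sqrt{1-\xi_i^2}\,y_i$. Given $z_0$, the $y_i$ are independent uniform unit vectors in $z_0^\perp$, independent of the $\xi_i$.

Suppose that all $\xi_i\ge w$ and all $\ip{y_i}{y_j}\ge w/(1+w)$. Then $z_0$ and the vectors $z_i'=wz_0+\sqrt{1-w^2}\,y_i$ have all inner products at least $w$. Each $z_i$ equals $az_0+bz_i'$ for some $a,b\ge0$ with $a+b\ge1$, so $\ip{z_i}{z_j}\ge w$ too. Hence
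\begin{equation}\label{eq:rec}
P_{s,n}(w)\ge F_n(w)^s\,P_{s-1,n-1}\big(w/(1+w)\big),\qquad P_{0,n}=1 .
\end{equation}
Since $\delta_s(w)=(1-w^2)^s\delta_{s-1}(w/(1+w))$, induction and Lemma~\ref{lem:cap} give
\[
P_{s,n}(w)\ge\delta_s(w)^{n/2}\big(C(nw^2+2)\big)^{-s(s+1)/4}.
\]
The first claim follows from $\lambda=\binom N{s+1}P_{s,n}(\tau)$ and \eqref{eq:level}.

For $s=1$, $\lambda=(N-1)/2$. Deleting a coordinate and renormalizing shows that $F_{n-1}\ge F_n$ on $[0,1]$. For $s=2$, therefore, \eqref{eq:rec} gives $\lambda\ge\binom N3N^{-3}$.
\end{proof}

\begin{lemma}\label{lem:isolate}
There is $\kappa=\kappa(s)>0$ such that $\BE Y\ge\kappa\lambda$ for large $n,N$.
\end{lemma}

\begin{proof}
Fix a tight set $x_1,\dots,x_{s+1}$ and a large constant $\rho>1$. Let $V$ be the union of the caps of measure $\rho/N$ about these points. The other points all avoid $V$ with probability at least $(1-(s+1)\rho/N)^N$, which is bounded below. Condition on this event. No arc leaves the tight set, and the other points are independent and uniform on $V^c$. It remains to exclude incoming arcs.

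For $y\notin V$, put $w=\max_{i\le s+1}\ip{x_i}y$ and $D=NF(w)\ge\rho$. Let $C_y$ be the cap of level $w$ about $y$. We claim that
\begin{equation}\label{eq:overlap}
\sigma(C_y\cap V)\le D/(2N).
\end{equation}
This is immediate if $D\ge2(s+1)\rho$. Otherwise \eqref{eq:level} shows that $nw^2\to\infty$, uniformly in such $y$. Every $z\in C_y\cap V$ satisfies $\ip z{y+x_i}\ge2w$ for some $i$, while $\|y+x_i\|_2^2\le2+2w$. So $C_y\cap V$ is covered by $s+1$ caps of level $w'=w\sqrt{2/(1+w)}$. By Lemma~\ref{lem:cap},
\[
\frac{F(w')}{F(w)}\le\Big(\frac{1-w'^2}{1-w^2}\Big)^{(n-1)/2}
=\Big(1-\frac{w^2}{(1+w)^2}\Big)^{(n-1)/2}\longrightarrow0 .
\]
This proves \eqref{eq:overlap}.

A sample point at $y$ sends an arc to the tight set only if the number $Z$ of remaining points in $C_y$ is less than $s$. By \eqref{eq:overlap},
\[
\BP(Z<s)\le2^s\,\BE2^{-Z}\le2^s\big(1-D/(4N)\big)^{N-s-2}\le2^se^{-D/5}.
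\]
Under $\sigma$, each $NF(\ip{x_i}y)$ is uniform on $[0,N]$. The expected number of points that send such an arc is therefore at most $2(s+1)2^s\int_\rho^\infty e^{-D/5}\,dD$. This is less than $1/2$ for a suitable $\rho=\rho(s)$.
\end{proof}

\begin{lemma}\label{lem:var}
We have $\operatorname{Var}Y\le O(R^4)\,\BE Y+o(1)$.
\end{lemma}

\begin{proof}
Let $Y^{(i)}$ be the value of $Y$ after $x_i$ is replaced by an independent copy $x_i'$. The Efron--Stein inequality \cite[Theorem 3.1]{blm} states that $\operatorname{Var}Y\le\sum_i\BE(Y-Y^{(i)})_+^2$. At a total cost of $o(1)$, we restrict each term to the event that $\CE$ holds before and after the replacement.

Suppose that a tight component not containing $i$ is destroyed. Then a new arc $a\to b$ joins it to its complement, in one direction or the other. Either $i\in\{a,b\}$, or $a\to i$ was an arc before. So every destroyed tight component lies within distance two of $i$ in the old graph $\CH$, or is adjacent to $i$ in the new one.

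For each $i$, there are $O(R^2)$ such components. Given the original sample, each tight component meets the first condition for $O(R^2)$ indices $i$, and the second for at most $(s+1)R$ indices in expectation. The restricted sum is thus $O(R^4)\BE Y$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:graph}(a,b)]
In case (a), $\BE Y\ge N^{\psi_s(t)-o(1)}$ and $\liminf\psi_s(t)>0$. Lemma~\ref{lem:var} and Chebyshev's inequality give $Y\ge\BE Y/2$ with high probability.

Distinct components are disjoint, and disjoint sets are tight independently. Hence $\BE Y^2\le\lambda+\lambda^2$, and
\[
\BP(Y>0)\ge\frac{(\BE Y)^2}{\BE Y^2}\ge\frac{\kappa^2\lambda}{1+\lambda}.
\]
Together with Lemma~\ref{lem:count}, this proves (b).
\end{proof}

\section{Proof of Theorem~\ref{thm:graph}(c)}

Here $s\ge3$ and $\limsup t<t_s$. By \eqref{eq:level}, we may assume that $0<u\le t_s$. We exclude components of bounded size by a determinant inequality, those of size up to $N^{1-\epsilon}$ by counting trees, and larger ones by inserting a point.

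\subsection{Components of bounded size}

Write $M_U$ for the Gram matrix of the points indexed by $U$.

\begin{lemma}[determinant inequality]\label{lem:det}
Let $(x_i)_{i\in U}$ be a nonempty finite family of unit vectors. Suppose that each $i\in U$ has a set $\mathcal N_i\subset U\setminus\{i\}$ of $s$ indices $j$ with $\ip{x_i}{x_j}\ge u$. Then some $U'\subset U$ with $|U'|\ge s+1$ satisfies
\[
\det M_{U'}\le\delta_s(u)^{|U'|/(s+1)}.
\]
\end{lemma}

\begin{proof}
Suppose first that, for some $i$, the mean inner product of distinct members of $\mathcal N_i$ is at least $u$. Take $U'=\{i\}\cup\mathcal N_i$, and average $M_{U'}$ over all permutations of $U'$. This does not decrease the determinant, since $\log\det$ is concave. The off-diagonal entries of the average have a common value $a\ge u$. Thus $\det M_{U'}\le\delta_s(a)\le\delta_s(u)$.

Otherwise, every mean $\bar x_i=s^{-1}\sum_{j\in\mathcal N_i}x_j$ satisfies $\|\bar x_i\|_2^2\le(1+(s-1)u)/s$. We show that $U'=U$ works. Put $v=|U|$. By continuity there is $b\in(0,1)$ with
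\[
q:=(1-b)^2(1+su)=(1+b/s)^2(1-u).
\]
For each $i$,
\[
\|x_i-b\bar x_i\|_2^2\le1-2bu+b^2\,\frac{1+(s-1)u}s
=\frac{(1-b)^2(1+su)+s(1+b/s)^2(1-u)}{s+1}=q .
\]
Let $W$ be the stochastic matrix with $W_{ij}=1/s$ for $j\in\mathcal N_i$. Hadamard's inequality for the vectors $x_i-b\bar x_i$ gives
\begin{equation}\label{eq:hadamard}
\det(I-bW)^2\det M_U\le q^v .
\end{equation}

To bound the first factor, let $T$ be the first return time to $i$ of the chain $W$. The chain cannot return at its first step, and it returns at any later step with conditional probability at most $1/s$. So for $0<z<1$,
\[
\BE z^T\le\frac{z^2}{s-(s-1)z},\qquad
\sum_{j\ge1}z^j(W^j)_{ii}=\frac{\BE z^T}{1-\BE z^T}\le\frac{z^2}{(1-z)(s+z)} .
\]
Consequently,
\begin{align*}
-\log\det(I-bW)=\sum_{j\ge1}\frac{b^j}j\operatorname{tr}W^j
&\le v\int_0^b\frac{z\,dz}{(1-z)(s+z)}\\
&=-\frac v{s+1}\log\big[(1-b)(1+b/s)^s\big].
\end{align*}
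Insert this in \eqref{eq:hadamard} and use $q^{s+1}=(1-b)^2(1+b/s)^{2s}\delta_s(u)$.
\end{proof}

\begin{lemma}\label{lem:small}
Fix $L$. The probability that some nonempty set of fewer than $L$ vertices has no outgoing arc is at most $N^{\psi_s(t)+o(1)}$.
\end{lemma}

\begin{proof}
On $\CE$, Lemma~\ref{lem:det} applies to such a set. Recall that $\delta_s(u)=(1-u^2)^{s+1-\psi_s(u)}$. By Lemma~\ref{lem:gram}, the expected number of sets $U'$ of size $v$ that satisfy its conclusion is at most $N^{v\psi_s(t)/(s+1)+o(1)}$. Sum over $s+1\le v<L$, and use $\psi_s(t)<0$.
\end{proof}

\subsection{Components of intermediate size}

Fix $\alpha=\alpha(s)\in(0,1/2)$ such that
\[
(1+w^2/2)^{-1}\le(1-w^2)^{3\alpha}\quad\text{for }0\le w\le t_s ,
\]
and put $\epsilon=\alpha/6$. Consider the random walk that moves from $x$ to a uniform point of the cap of level $u$ about $x$. Let $K_j(x,y)$ be its $j$-step density with respect to $\sigma$, and let $\Lambda_j=\sup K_j$. The kernels are symmetric and rotation invariant, and $\Lambda_j$ is nonincreasing in $j$. For $j\ge3$,
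\begin{equation}\label{eq:cycle}
\BP\big((1,2,\dots,j)\text{ is a cycle of }\CH\big)=p^jK_j(x,x).
\end{equation}

\begin{lemma}\label{lem:walk}
There is a constant $\ell$ such that, for large $n,N$,
\[
p\Lambda_3\le N^{-\alpha}\qquad\text{and}\qquad p\Lambda_\ell\le N^{-1+\epsilon/2}.
\]
\end{lemma}

\begin{proof}
By Cauchy--Schwarz, $\Lambda_j=K_j(x,x)$ for even $j$, and $\Lambda_3^2\le\Lambda_2\Lambda_4=\Lambda_4/p$.

Average the Gram matrix $M$ of a $4$-cycle of $\CH$ over cyclic shifts. The result is a circulant matrix with first row $(1,a,2y-1,a)$, where $u\le a\le y\le1$. By concavity,
\[
\det M\le16(1-y)^2(y^2-a^2)\le16(1-y)^2(y^2-u^2).
\]
The right side is largest at $y=(1+z)/2$, where $z\in[u^2,1]$ solves $z(1+z)=2u^2$. As $1-u^2=(1-z)(1+z/2)$, the maximum is
\[
(1+z)(1-z)^3=(1-u^2)^3\frac{1+z}{(1+z/2)^3}\le\frac{(1-u^2)^3}{1+u^2/2}\le(1-u^2)^{3+3\alpha}.
\]
(The value of this maximum also appears in \cite{csikvari}.) Lemma~\ref{lem:gram} and \eqref{eq:cycle} give $\Lambda_4\le N^{1-3\alpha+o(1)}$, and the first claim follows.

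On an $\ell$-cycle of $\CH$ we have $\|x_i-ux_{i+1}\|_2^2\le1-u^2$, with indices modulo $\ell$. Hadamard's inequality gives $(1-u^\ell)^2\det M\le(1-u^2)^\ell$. By Bernoulli's inequality, $1-u^\ell\ge(1-u^2)^{u^{\ell-2}}$. Hence $\det M\le(1-u^2)^{\ell-2t_s^{\ell-2}}$. For even $\ell\ge4$ this gives $\Lambda_\ell\le N^{2t_s^{\ell-2}+o(1)}$. Choose such an $\ell$ with $2t_s^{\ell-2}<\epsilon/2$.
\end{proof}

Call a vertex set $U$ a \emph{trap} if it has two properties:
\begin{itemize}
\item all its vertices can be reached from one root by directed paths inside $U$;
\item at most two of its vertices have an arc that leaves $U$.
\end{itemize}
The two exceptions will be needed to count cut vertices.

\begin{lemma}\label{lem:trap}
There is a constant $L$ such that, with probability $1-O(N^{-2})$, no trap has between $L$ and $N^{1-\epsilon}$ vertices.
\end{lemma}

\begin{proof}
Work on $\CE$, and let $U$ be a trap of size $v$, where $8\le v\le N^{1-\epsilon}$. Take a breadth-first directed spanning tree $T$ of $U$ from its root, and let $d_T$ be the undirected tree distance. Each vertex has at most $s$ children, and each arc $a\to b$ inside $U$ satisfies
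\begin{equation}\label{eq:depth}
\operatorname{depth}(b)\le\operatorname{depth}(a)+1 .
\end{equation}
The set $U$ spans at least $3(v-2)/2$ edges of $\CG$, so at least $v/4$ of them lie outside $T$. Represent each of these by one arc $(a,b)$. Then $d_T(a,b)\ge2$.

Say that $(a,b)$ \emph{obstructs} another such arc $(a',b')$ if $a'$ is within tree distance $4\ell$ of $a$ or $b$. An arc obstructs at most $B=2s(s+1)^{4\ell+1}$ others. The resulting conflict graph has mean degree at most $2B$. By Tur\'an's theorem, there are at least $v/(4(2B+1))$ arcs of which none obstructs another.

Call an arc \emph{short} if $d_T(a,b)\le2\ell$, and \emph{long} otherwise. With $\theta=1/(8(2B+1))$, we obtain $J=\lceil\theta v\rceil$ mutually unobstructed arcs that are all short or all long. Their tails are distinct.

A \emph{pattern} is an abstract rooted tree with $J$ ordered pairs that has the properties above. There are at most $4^v$ trees and $2^v$ sets of tails. The heads can be chosen in at most $B^J$ ways in the short case and $v^J$ ways in the long case. The expected number of copies of a pattern in $\CH$ is at most
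\[
N^vp^{v-1}Q\le NR^vQ .
\]
Here $Q$ is the probability that all $J$ pairs have inner product at least $u$, when the root is uniform and each child is placed by an independent step of the walk from its parent. We bound $Q$ in the two cases.

\emph{Short arcs.} The tree paths that join the $J$ pairs are vertex-disjoint. Order them by the depth of their highest vertices. If a path has highest vertex $g$, no earlier path contains a descendant of $g$. Condition on all vertices that are not strict descendants of $g$. The two ends of the path are then produced by independent walks from $x_g$, of total length $d\ge2$. They are adjacent with probability $pK_{d+1}(x_g,x_g)\le N^{-\alpha}$. Thus $Q\le N^{-\alpha J}$.

\emph{Long arcs.} Order the arcs $(a_i,b_i)$ by the depth of their tails. Reveal the positions along the paths from the root to $b_1,a_1,b_2,a_2,\dots$, in this order. Just before the turn of $a_i$, let $g$ be its lowest revealed ancestor, possibly $a_i$ itself, and let $j=d_T(g,a_i)$.

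The vertex $g$ lies on the path to an earlier vertex $e$ of the list. By \eqref{eq:depth}, $\operatorname{depth}(e)\le\operatorname{depth}(a_i)+1$, and so $d_T(a_i,e)\le2j+1$. On the other hand, $d_T(a_i,e)>2\ell$, because the arcs are long and unobstructed. Hence $j\ge\ell$, and the conditional density of $x_{a_i}$ is at most $\Lambda_\ell$. The position of $b_i$ is already known, so the pair is adjacent with conditional probability at most $p\Lambda_\ell$. Thus $Q\le N^{(-1+\epsilon/2)J}$.

For large $N$, the expected number of copies of all patterns of size $v$ is therefore at most
\[
N(8R)^v\Big[(BN^{-\alpha})^J+(vN^{-1+\epsilon/2})^J\Big]
\le2N\big(8RN^{-\epsilon\theta/2}\big)^v\le2N^{1-\epsilon\theta v/4}.
\]
Summing over $v\ge L=\lceil12/(\epsilon\theta)\rceil$ completes the proof.
\end{proof}

\subsection{Large components}

We first show that cut vertices are rare. We then show that two large components would make a new point a cut vertex too often.

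\begin{lemma}\label{lem:cut}
The expected number of cut vertices of $\CG$ is at most $N^{1-\alpha+o(1)}$.
\end{lemma}

\begin{proof}
A \emph{block} is a bridge or a maximal $2$-connected subgraph. Joining each block to the cut vertices that it contains gives a forest. Call a block \emph{thin} if it is not a bridge and contains at most two cut vertices. Let $b$ be the number of thin blocks.

The minimum degree of $\CG$ is at least $3$, so both ends of every bridge are cut vertices. Every leaf of the forest is therefore a thin block. It follows that the forest degrees that are at least $3$ sum to at most $3b$. Each cut vertex has forest degree at least $3$, or lies in a block of forest degree at least $3$, or lies in a thin block. So there are at most $5b$ cut vertices.

Assume $\CE$ and the conclusion of Lemma~\ref{lem:trap}. In a thin block, choose a vertex that is not a cut vertex, and let $U$ be the set reached from it by directed paths inside the block. Only cut vertices can have arcs that leave $U$, so $U$ is a trap. Thus $|U|>N^{1-\epsilon}$ or $|U|<L$.

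The first case occurs for at most $2N^\epsilon$ thin blocks, since blocks share only cut vertices. In the second case, the connected graph $\CG[U]$ has a vertex of degree at least $3$ and at most two leaves. It therefore contains a cycle, of length less than $L$. Blocks are edge-disjoint, so $b\le2N^\epsilon+Z$, where $Z$ counts the cycles of $\CH$ of length less than $L$. By \eqref{eq:cycle} and Lemma~\ref{lem:walk},
\[
\BE Z\le\sum_{3\le j<L}R^j\Lambda_3\le N^{1-\alpha+o(1)}.
\]
Finally, $\epsilon<1-\alpha$, and the excluded events contribute $O(1/N)$ to the expectation.
\end{proof}

\begin{lemma}\label{lem:large}
The probability that $\CG$ is disconnected and all its components have more than $N^{1-\epsilon}$ vertices is at most $N^{-\epsilon+o(1)}$.
\end{lemma}

\begin{proof}
\emph{Step 1: most Voronoi cells are not small.} Consider the cap of measure $N^{-1-2\epsilon}$ about $x_i$. A given point of this cap is closer to another sample point than to $x_i$ with probability at most $N^{-2\epsilon}$. By Markov's inequality, the Voronoi cell of $x_i$ has measure less than $N^{-1-2\epsilon}/2$ with probability at most $2N^{-2\epsilon}$. Hence, with probability at least $1-4N^{-\epsilon}$, at most $N^{1-\epsilon}/2$ cells are this small. Let $\mathcal B$ be the intersection of this event with the event in the lemma. It suffices to bound $\BP(\mathcal B)$.

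\emph{Step 2: the boundary between components is large.} On $\mathcal B$, let $U$ be the component of vertex $1$, and define the $2$-Lipschitz function
\[
f(y)=\max_{i\in U}\ip y{x_i}-\max_{i\notin U}\ip y{x_i}.
\]
By Step 1, both $\{f\ge0\}$ and $\{f\le0\}$ have measure at least $N^{-3\epsilon}/4$.

L\'evy's isoperimetric inequality \cite{ledoux} states that, among Borel sets of a given measure, caps have the geodesic neighbourhoods of least measure. A cap of level $w\ge0$ has boundary measure $a_n(1-w^2)^{(n-2)/2}$, which is at least $2a_nF(w)$ by Lemma~\ref{lem:cap}. Every Borel set $S$ therefore has outer Minkowski boundary measure at least $2a_n\min\{\sigma(S),1-\sigma(S)\}$.

Put $\eta=N^{-2\epsilon}/a_n$. We claim that
\begin{equation}\label{eq:strip}
\sigma(|f|\le\eta)\ge N^{-5\epsilon}/8 .
\end{equation}
If not, then $\{f\le a\}$ and its complement both have measure at least $N^{-3\epsilon}/8$ whenever $|a|<\eta$. The nondecreasing function $a\mapsto\sigma(f\le a)$ then has lower right derivative at least $a_nN^{-3\epsilon}/8$ on this interval. Integrating gives \eqref{eq:strip}, a contradiction.

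\emph{Step 3: insert a point.} Add an independent uniform point $z$, and let $\CG'$ be the $s$-nearest neighbour graph of the $N+1$ points. By exchangeability and Lemma~\ref{lem:cut} for $N+1$ points, $z$ is a cut vertex of $\CG'$ with probability at most $N^{-\alpha+o(1)}$.

Insertion creates no arc between old points, so $\CG'-z\subset\CG$. Suppose that $\mathcal B$ holds, that $|f(z)|\le\eta$, and that $z$ is not a cut vertex. The $s$ nearest neighbours of $z$ then lie all in $U$ or all outside $U$. The nearest point on the other side has rank at least $s+1$. Hence the $s+1$ largest values of $\ip z{x_i}$ lie within $\eta$ of each other.

We bound the probability of this last event without conditioning on $\mathcal B$. Except with probability $N^{-\omega(1)}$, these values are all at least $u$. On $[u,1]$ the density of $\ip z{x_i}$ is at most $a_n(1-u^2)^{(n-3)/2}=a_nN^{-1+o(1)}$. A union bound over $(s+1)$-tuples gives probability at most
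\[
N^{-\omega(1)}+N^{s+1}p\,\big(2\eta a_nN^{-1+o(1)}\big)^s\le N^{-6\epsilon+o(1)},
\]
because $s\ge3$. Combining these bounds with \eqref{eq:strip}, we obtain
\[
\tfrac18N^{-5\epsilon}\,\BP(\mathcal B)\le N^{-\alpha+o(1)}+N^{-6\epsilon+o(1)}.
\]
Since $\alpha=6\epsilon$, this gives $\BP(\mathcal B)\le N^{-\epsilon+o(1)}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:graph}(c)]
Suppose that a component has at most $N^{1-\epsilon}$ vertices. The set reached by directed paths from one of its vertices is a trap with no outgoing arc. Lemma~\ref{lem:trap} covers such sets of size at least $L$, and Lemma~\ref{lem:small} covers the smaller ones. If there is no such component, Lemma~\ref{lem:large} applies. Altogether,
\[
\BP(\CG\text{ is disconnected})\le O(N^{-2})+N^{\psi_s(t)+o(1)}+N^{-\epsilon+o(1)} .
\]
The function $\psi_s$ is continuous and negative on $[0,t_s)$, so $\limsup\psi_s(t)<0$. The right side is therefore $O(N^{-\gamma})$ for some $\gamma>0$.
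\end{proof}

\end{document}
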